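\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A Short Proof of Entropic Symmetrization Resistance\\ for Asymmetric Bernoulli Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real random variable taking two values with unequal probabilities, and let $Y$ be an independent real random variable such that $X+Y$ is symmetric about zero. Madiman and Pollard (2026) proved that the Shannon entropy of $Y$ is at least that of $X$, with equality exactly when $Y$ is distributed as $-X$. We give a short, self-contained proof of this theorem, including the equality case. Characteristic functions show that an atom of $Y$ of mass greater than $\frac12$ must lie opposite the heavier atom of $X$. A single symmetry equation then bounds its mass.
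\end{abstract}

\noindent\textbf{Keywords:} symmetrization; Bernoulli; entropy; characteristic function.\\
\textbf{MSC2020 subject classifications:} 60E10; 60E15; 94A17.

\section{Introduction}

One way to measure the asymmetry of a real random variable $X$ is to ask how much independent noise is needed to remove it. A random variable $Y$ is called a \emph{symmetrizer} of $X$ if it is independent of $X$ and the sum $X+Y$ has the same distribution as $-(X+Y)$. An independent copy of $-X$ always qualifies, and the question is whether anything less random does.

Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV} studied this question with randomness measured by variance. Using linear programming duality, they showed that if $X$ takes two values with unequal probabilities, then no symmetrizer has smaller variance than $X$. Pal \cite{Pal} found another proof through Skorokhod embedding. Madiman and Pollard \cite{MP} posed the question for the Shannon entropy $H$, calling $X$ \emph{entropic symmetrization resistant} if $H(Y)\ge H(X)$ for all of its symmetrizers $Y$. Their main result \cite[Theorems 1.6 and 4.8]{MP} is the following (see Theorem~\ref{thm:main}).

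\begin{theorem}[Madiman and Pollard]\label{thm:intro}
A real random variable $X$ taking two values with unequal probabilities is entropic symmetrization resistant. Its symmetrizers of minimum entropy are exactly those distributed as $-X$.
\end{theorem}

Li \cite{Li} obtained analogous results for exponential distributions, and for geometric distributions with integer-valued symmetrizers, by inverting the convolution with these particular laws.

The only earlier proof of Theorem~\ref{thm:intro} that we know is the one in \cite{MP}. There $X$ is normalized to take the values $\pm1$, and each atom of $Y$ away from $0$ is bounded by a direct computation. Most of the work concerns a possible large atom at $0$. To exclude it, the law of $Y$ is restricted to $2\Z$ by a concavity argument, the restriction is expanded in an infinite affine basis of symmetrizers, and the negative coefficients of the expansion are controlled by their neighbors \cite[Lemmas 2.17 and 4.5--4.7]{MP}.

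Our contribution is to locate the large atom first, which makes all three steps unnecessary. If two independent random variables have a sum that is symmetric about zero, and each has an atom of mass greater than $\frac12$, then these atoms are opposite (Lemma~\ref{lem:opposite}). Only one atom of $Y$ then needs to be bounded, and this takes one line. Knowing its position also settles the equality case.

The principle behind Lemma~\ref{lem:opposite} is classical: when one term of an exponential sum outweighs all the others together, it governs the winding of the sum about the origin. This goes back to Lagrange's work on mean motion (see \cite{JT}). In probability it underlies Cuppens's theorem that a law with an atom of mass greater than $\frac12$ is quasi-infinitely divisible (see \cite{LPS}). We use neither result. Two elementary steps are shared with \cite{MP}: our Lemma~\ref{lem:mass} is one instance of the computation in their Lemma 4.2, and our passage from the largest atom to the entropy corresponds to their Lemmas 4.3 and 4.4. Both steps are proved in full here.

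Section~\ref{sec:reals} contains the lemma on opposite atoms, and Section~\ref{sec:bernoulli} deduces the theorem. Section~\ref{sec:remarks} collects some remarks that the proof does not need.

\section{Symmetrization in \texorpdfstring{$\R$}{R}}\label{sec:reals}

\subsection{Notation}

For a real random variable $Y$, write $f_Y(w)=\P(Y=w)$. If $Y$ is discrete, its entropy is
\[
H(Y)=\sum_{w} f_Y(w)\log\frac{1}{f_Y(w)},
\]
where $w$ runs over the atoms of $Y$ and logarithms have base $2$. Otherwise $H(Y)=\infty$, as in \cite{MP}. No moment assumptions are made. The binary entropy function
\[
H_B(s)=s\log\frac1s+(1-s)\log\frac1{1-s}
\]
is strictly decreasing on $[\frac12,1)$, and $H_B(\frac12)=1$.

\subsection{Dominant atoms}

\begin{definition}
A point $y\in\R$ is a \emph{dominant atom} of $Y$ if $f_Y(y)>\frac12$.
\end{definition}

\begin{lemma}[Dominant atoms are opposite]\label{lem:opposite}
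Let $Y$ be a symmetrizer of a real random variable $X$. If $X$ has a dominant atom $x$ and $Y$ has a dominant atom $y$, then $y=-x$.
\end{lemma}

\begin{proof}
For $t\in\R$, put $u(t)=\E e^{it(X-x)}$ and $v(t)=\E e^{it(Y-y)}$. Then
\[
\operatorname{Re}u(t)\ge \P(X=x)-\P(X\ne x)>0,
\]
and likewise $\operatorname{Re}v(t)>0$. Both numbers thus have argument in $(-\frac\pi2,\frac\pi2)$, so
\begin{equation}\label{eq:slit}
u(t)v(t)\notin(-\infty,0]\qquad\text{for all }t\in\R.
\end{equation}
By independence, the characteristic function of $X+Y$ is
\[
\varphi(t)=e^{it(x+y)}u(t)v(t).
\]
It is real by symmetry and has no zeros by \eqref{eq:slit}. Since it is continuous and $\varphi(0)=1$, it is positive everywhere. If $x+y\neq0$, then at $t=\pi/(x+y)$ we get $u(t)v(t)=-\varphi(t)<0$, contradicting \eqref{eq:slit}.
\end{proof}

\section{Entropic symmetrization resistance of asymmetric Bernoullis}\label{sec:bernoulli}

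From now on, $X$ takes two distinct real values $a$ and $b$ with unequal positive probabilities. We let $a$ be the more likely value, so that
\[
\P(X=a)=p,\qquad \P(X=b)=q=1-p,\qquad \tfrac12<p<1 .
\]
Thus $a$ is a dominant atom of $X$, and $H(X)=H_B(p)<1$.

\begin{lemma}\label{lem:mass}
Every symmetrizer $Y$ of $X$ satisfies $f_Y(-a)\le p$.
\end{lemma}

\begin{proof}
Put $m=f_Y(-a)$ and $d=b-a$. The event $\{X=b,\ Y=-a\}$ has probability $qm$ and forces $X+Y=d$. Hence
\[
qm\le f_{X+Y}(d)=f_{X+Y}(-d)=p\,f_Y(-a-d)+q\,f_Y(-a-2d)\le p(1-m),
\]
where the last step holds because $q<p$ and the points $-a$, $-a-d$, $-a-2d$ are distinct. Adding $pm$ to both ends gives $m\le p$.
\end{proof}

\begin{theorem}\label{thm:main}
Every symmetrizer $Y$ of $X$ satisfies $H(Y)\ge H(X)$. Equality holds if and only if $Y$ has the distribution of $-X$.
\end{theorem}

\begin{proof}
We may assume that $Y$ is discrete, since otherwise $H(Y)=\infty$. If $Y$ has no dominant atom, then $\log(1/f_Y(w))\ge1$ at every atom $w$, so $H(Y)\ge1>H(X)$.

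If $Y$ has a dominant atom, then this atom is $-a$ by Lemma~\ref{lem:opposite}, and its mass $m$ lies in $(\frac12,p]$ by Lemma~\ref{lem:mass}. Every other atom has mass at most $1-m$, so
\begin{equation}\label{eq:entropy}
H(Y)\ \ge\ m\log\frac1m+\sum_{w\ne-a}f_Y(w)\log\frac1{1-m}\ =\ H_B(m)\ \ge\ H_B(p)\ =\ H(X).
\end{equation}

Suppose that $H(Y)=H(X)$. Then both inequalities in \eqref{eq:entropy} are equalities, so $Y$ has exactly one atom $w$ besides $-a$, and $m=p$. The sum $X+Y$ is now bounded and symmetric about zero, whence
\[
0=\E X+\E Y=(pa+qb)+(-pa+qw)=q(b+w).
\]
Thus $w=-b$, and $Y$ is distributed as $-X$. The converse holds because $H(-X)=H(X)$.
\end{proof}

\section{Remarks}\label{sec:remarks}

\paragraph{The hypotheses.}
Lemma~\ref{lem:opposite} fails if one of the atoms is allowed to have mass exactly $\frac12$: the uniform distribution on $\{0,1\}$ is symmetrized by the constant $-\frac12$. The lemma also depends on moving the frequency $t$ continuously, which cannot be done in a finite group. Indeed, on $\Z_k$ with $k\ge3$ odd and for $p$ slightly above $\frac12$, the law with masses $p$ at $1$ and $q$ at $-1$ has a symmetrizer with a dominant atom at $0$, and it is not entropic symmetrization resistant \cite[Section 5.5]{MP}.

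\paragraph{The atom at the midpoint.}
The atom that requires the basis expansion in \cite{MP} can also be bounded using a single frequency. If $a=1$ and $b=-1$, then
\[
0=\E\sin\frac{\pi(X+Y)}2=(p-q)\,\E\cos\frac{\pi Y}2\ge(p-q)\bigl(2f_Y(0)-1\bigr),
\]
so $f_Y(0)\le\frac12$. Testing the symmetry against an odd antiperiodic function in this way is the device used for variance in \cite{Pal}. The advantage of Lemma~\ref{lem:opposite} is that it gives the bound $\frac12$ at all points other than $-a$ at once.

\paragraph{R\'enyi entropies.}
For discrete $Y$ and $\alpha\in(0,1)\cup(1,\infty)$, the R\'enyi entropy is
\[
H_\alpha(Y)=\frac1{1-\alpha}\log\sum_w f_Y(w)\cdot f_Y(w)^{\alpha-1}.
\]
On either side of $\alpha=1$, replacing $f_Y(w)$ in the second factor by an upper bound can only decrease this expression. When $H_\alpha(Y)$ is finite, the decrease is strict unless the bound is attained at every atom. Moreover, $s\mapsto\frac1{1-\alpha}\log(s^\alpha+(1-s)^\alpha)$ decreases strictly from $1$ on $[\frac12,1)$. These are the only properties of entropy used to bound $H(Y)$ in the proof of Theorem~\ref{thm:main}. Hence $H_\alpha(Y)\ge H_\alpha(X)$ for every discrete symmetrizer $Y$ of the two-point variable $X$ of Section~\ref{sec:bernoulli}, with the same equality case. This is a two-point counterpart of the R\'enyi inequalities in \cite{Li}.

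\begin{thebibliography}{9}

\bibitem{JT}
B.~Jessen and H.~Tornehave.
\newblock Mean motions and zeros of almost periodic functions.
\newblock \emph{Acta Math.}, 77:137--279, 1945.

\bibitem{KMSVV}
A.~Kagan, C.~L. Mallows, L.~A. Shepp, R.~J. Vanderbei, and Y.~Vardi.
\newblock Symmetrization of binary random variables.
\newblock \emph{Bernoulli}, 5(6):1013--1020, 1999.

\bibitem{Li}
J.~Li.
\newblock Symmetrization resistance for exponential and geometric distributions.
\newblock arXiv:2607.17576, 2026.

\bibitem{LPS}
A.~Lindner, L.~Pan, and K.~Sato.
\newblock On quasi-infinitely divisible distributions.
\newblock \emph{Trans. Amer. Math. Soc.}, 370:8483--8520, 2018. arXiv:1701.02400.

\bibitem{MP}
M.~Madiman and E.~Pollard.
\newblock Entropic symmetrization resistance.
\newblock arXiv:2607.29020, 2026.

\bibitem{Pal}
S.~Pal.
\newblock Symmetrization of Bernoulli.
\newblock \emph{Electron. Commun. Probab.}, 13:194--197, 2008.

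\end{thebibliography}

\end{document}
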